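# Rigidity detection between two images: false alarm bounds for an arbitrary fundamental matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The a contrario criterion of Moisan and Stival decides whether $k$ point matches among $n$ follow an epipolar geometry too accurately to be explained by chance. Its guarantee only covers fundamental matrices that interpolate 7 of the matches. In this paper, we remove this restriction under the same model of independent uniform points in convex images. For $k\ge8$ and a normalized accuracy $\alpha\le(k-7)/n$, the probability that some fundamental matrix has $k$ inliers is at most $3\binom nk\binom k7\alpha^{k-7}(1-\alpha)^{n-k}(1+\alpha)^{30}$. This bound applies to every estimator, and it is smaller than the original one as soon as there are 30 outliers. We also give the exact equivalent of the probability when $\alpha\to0$ with $n$ and $k$ fixed. For the symmetric epipolar distance on two equal rectangles, we show that, to first order in $\alpha$, the image diagonal can be replaced by the longer side, and by nothing shorter. Last, for non-matched points without outliers, we show that the accuracy needed to rule out chance is $n^{-1/2}$ instead of $1/n$, which is optimal for equal rectangles up to a logarithmic factor.

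**keywords:** stereovision, fundamental matrix, rigidity detection, number of false alarms, outliers.

## 1 Introduction

Two views of a static scene are linked by their fundamental matrix, which assigns to each point of the first image a line of the second. This matrix has 7 degrees of freedom, so a few wrong matches can always be fitted, and more of them can be fitted approximately. Before accepting an estimated geometry, one therefore has to know how good a fit can be obtained on unrelated points.

Moisan and Stival [12] answered this question with a number of false alarms, on which they based their ORSA algorithm. They first considered the natural measure of rigidity, the best accuracy over all fundamental matrices. They set it aside because its distribution looked too hard to compute, and kept only the outputs of the 7-point algorithm. Their guarantee thus says nothing about a matrix obtained by least squares or by nonlinear refinement. They also left open whether the thresholds can be improved when the error is measured in both images.

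In this paper, we bound the probability of a false alarm over all fundamental matrices, for independent uniform points. Optimizing over the whole 7-dimensional family turns out to cost almost nothing. The formula of [12] survives with its constant 3, up to a factor $(1+\alpha)^{30}$, and gains a factor that decreases exponentially with the number of outliers. When $\alpha\to0$ with $n$ and $k$ fixed, it becomes exact if 3 is replaced by an explicit geometric average (Theorem 1).

We then improve the two other criteria of [12]. For the symmetric distance on equal rectangles, we find the optimal first-order constant, which for small $\alpha$ yields a gain exponential in the number of inliers (Theorem 2). For non-matched points, the criterion of [12] cannot validate a complete matching of more than about $e/\alpha$ points. We raise this limit to the order $1/(\alpha^2\ln(1/\alpha))$ (Theorem 3).

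Section 2 recalls the setting and the earlier work. Section 3 introduces extremal matrices, our main tool, and derives the three results. The longer complementary proofs are in the Appendix.

## 2 Epipolar geometry and false alarms

### 2.1 The epipolar distance

The image domains $I$ and $I'$ are compact convex sets with non-empty interiors. We write $A$ and $D$ for the area and the diameter of $I'$. A point is identified with the vector $(x\ y\ 1)^T$, and for $l\in\mathbb R^3$ we set $[l]=(l_1^2+l_2^2)^{1/2}$. A fundamental matrix is a $3\times3$ matrix $F$ of rank 2, and the distance from $m'$ to the epipolar line $Fm$ is $|m'^TFm|/[Fm]$.

As in [12], a tolerance $t$ is measured by
$$\alpha=2Dt/A,$$
which bounds the probability that a uniform point of $I'$ lies within $t$ of a given line. Throughout the paper, $m_1,\dots,m_n$ are uniform in $I$, the points $m'_1,\dots,m'_n$ are uniform in $I'$, and all are independent. We write $B(N,K,x)$ for the probability of at least $K$ successes in $N$ independent trials of probability $\min(x,1)$.

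### 2.2 The 7-point criteria

Seven generic matches are interpolated by at most 3 fundamental matrices. In [12], a set of $k\ge8$ matches is $\alpha$-rigid if a matrix obtained from 7 of them fits all $k$ within $t$. The main criterion [12, Proposition 2] rates such a set by
$$\varepsilon_2(\alpha,n,k)=3(n-7)\binom nk\binom k7\alpha^{k-7},$$
where $n-7$ counts the values of $k$. When no correspondence is given, it is replaced by $\varepsilon_3=\binom nk\,k!\;\varepsilon_2$ [12, Propositions 3 and 4].

### 2.3 Related methods

The criterion has been applied to structure from motion [13], given a reference implementation [11], and adapted to non-uniform features [5]. As far as we know, the guarantees of these methods still concern models computed from minimal samples. For such models, the binomial tails used by Stewart [15] and by Desolneux, Moisan and Morel [3] immediately give the bound $3\binom n7B(n-7,k-7,\alpha)$ for each $k$.

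Two general tools apply to a continuum of models. Bounds on tubes around algebraic sets [8, 2] lose here a factor at least exponential in $k$. Sample compression [6] gives a binomial tail, but with a very large constant, as in Lemma 2 below. Our proof borrows from computational geometry the idea of counting local optima by their active constraints [9]. The new step is the change of variables of Lemma 1. It avoids paying a factor $2^7$ for the signs of the residuals, and controls the curvature of the constraints.

## 3 Rigidity detection with an arbitrary matrix

### 3.1 Measuring the exact rigidity

**Definition 1** *A pair $(m,m')$ is an inlier of a matrix $F\neq0$ if $|m'^TFm|\le t[Fm]$. We denote by $Q(n,k,\alpha)$ the probability that some singular matrix $F\ne0$ has at least $k$ inliers among the $n$ pairs $(m_i,m'_i)$.*

The definition allows matrices of rank 1, and counts a point at the epipole as an inlier. This makes the set of admissible unit matrices compact, and only strengthens the upper bounds. Our lower bounds use matrices of rank 2 with well-defined epipolar lines. The problem set aside in [12, Section 3.1] is the case $k=n$.

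### 3.2 Extremal matrices

We normalize matrices to have unit Frobenius norm, and consider three manifolds:

- $X_0$, the matrices of rank 2 (dimension 7);
- $X_m$, the matrices such that $Fm=0$, for a given point $m$ (dimension 5);
- $X_*$, the matrices $l\,(0\ 0\ 1)$, which send all points to the same line $l$ (dimension 2).

To single out one matrix among those that fit, we maximize $h(F)=\operatorname{tr}(G^TF)$, where $G$ is a standard Gaussian matrix independent of the points. When $[Fm_i]\ne0$, let $d_i(F,q)=q^TFm_i/[Fm_i]$ be the signed distance from $q$ to the line $Fm_i$. The unit normal of this line is $\nu_i(F)=(\cos\theta_i(F),\sin\theta_i(F))$, and we set $\nu_i^\perp=(-\sin\theta_i,\cos\theta_i)$.

**Definition 2** *Let $X$ be one of these manifolds and $T$ a possibly empty set of indices. A matrix $F\in X$ is extremal for $T$ if $h(F)>0$, if $|d_i(F,m'_i)|=t$ for all $i\in T$, and if $F$ is a local maximum of $h$ on $X$ under the constraints $|d_i(\cdot,m'_i)|\le t$, $i\in T$.*

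**Lemma 1** *Fix $X$ and the points $m_i$. The expected number of extremal matrices for a set of $j$ indices is at most $\delta_jw^j$, where $w=(1+\pi\alpha/4)^2$. Here $\delta_j=0$ if $j>\dim X$. Otherwise, $\delta_j=3(2^{8-j}-1)$ for $X_0$, and $\delta_j=1$ for $X_m$ and $X_*$.*

Note that $\delta_7=3$ for $X_0$, as for the 7-point algorithm. We need the following bound on the Euclidean distance degree [4, Corollary 2.10]. On the smooth part of a cone defined in $\mathbb R^N$ by an irreducible form of degree $d$, the squared distance to a generic point has at most $d\sum_{i=0}^{N-2}(d-1)^i$ critical points. For a cubic form this gives $3(2^{N-1}-1)$, and adding the bounds of the factors shows that this also holds for a reducible cubic. The counts below are semi-algebraic functions of the data, hence measurable.

**Proof of Lemma 1:** Let $T=\{1,\dots,j\}$. We work on the open subset of $X$ where all the $d_i$ are defined, and gradients are taken along $X$.

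*Step 1: generic properties.* The map $(F,m'_1,\dots,m'_j)\mapsto(d_i(F,m'_i))_i$ is a submersion, because $\partial d_i/\partial m'_i=\nu_i$. By Sard's theorem, almost surely, for every choice of signs $s_i=\pm1$, the gradients $\nabla d_i$ are independent on the set $\{F:d_i(F,m'_i)=s_it,\ i\in T\}$. This set is therefore empty if $j>\dim X$. Otherwise it is a manifold, on which the height function $h$ is a Morse function for almost every $G$. The same holds for all subsets of $T$.

At an extremal matrix, the Karush–Kuhn–Tucker conditions read
$$\nabla h=\sum_i\mu_i\nabla d_i,\qquad s_i\mu_i\ge0.\tag{1}$$
If $\mu_i=0$, then $F$ is one of the countably many critical points associated with $T\setminus\{i\}$. These do not depend on $m'_i$, so almost surely none satisfies $|d_i(F,m'_i)|=t$. Hence $s_i=\operatorname{sign}\mu_i$ for all $i$.

*Step 2: projection on the epipolar lines.* Let $F$ be extremal, and let $p_i=m'_i-s_it\nu_i(F)$ be the projection of $m'_i$ on $Fm_i$. For $F'$ near $F$,
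$$d_i(F',m'_i)=d_i(F',p_i)+s_it\cos\big(\theta_i(F')-\theta_i(F)\big).\tag{2}$$
Thus $d_i(\cdot,m'_i)$ and $d_i(\cdot,p_i)$ have the same gradient at $F$. Let $E$ be the subspace of the tangent space orthogonal to these $j$ gradients, and $a_i$ the projection of $\nabla\theta_i$ on $E$. Let $H_t$ and $H_0$ be the Hessians on $E$ of $h-\sum\mu_id_i(\cdot,m'_i)$ and $h-\sum\mu_id_i(\cdot,p_i)$. By (2),
$$H_t=H_0+t\sum_i|\mu_i|\,a_ia_i^T.\tag{3}$$
Since $F$ is a nondegenerate local maximum, $H_t$ is negative definite. Consequently $H_0\le H_t<0$, and
$$0<\det H_t/\det H_0\le1.\tag{4}$$
The ratio is 1 when $E=\{0\}$.

*Step 3: change of variables.* Let $Z$ be the set of all $(F,p)\in X\times\mathbb R^{2j}$ such that:

- $h(F)>0$, all $d_i(F,p_i)$ vanish, and their gradients are independent;
- $F$ is a nondegenerate local maximum of $h$ on $\{d_i(\cdot,p_i)=0,\ i\in T\}$, with nonzero multipliers $\mu_i$.

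By the implicit function theorem, $p$ is a system of local coordinates on $Z$. Define
$$\Psi(F,p)=\big(p_i+ts_i\nu_i(F)\big)_{i\in T},\qquad s_i=\operatorname{sign}\mu_i.$$
By Steps 1 and 2, almost surely each extremal matrix gives a preimage of $(m'_i)_i$ under $\Psi$ at which the matrix (3) is negative definite.

We have $d\Psi_i=dp_i+ts_i\nu_i^\perp d\theta_i$. In the frames $(\nu_i,\nu_i^\perp)$, the differential of $\Psi$ is therefore block triangular, and its normal block is the identity. To compute the other block, move $p_l$ with velocity $\nu_l^\perp$. Differentiating the constraints gives $\dot F\in E$. Differentiating (1) and projecting on $E$ gives $H_0\dot F=\mu_la_l$. Hence $\dot\theta_i=\mu_l\,a_i^TH_0^{-1}a_l$, and
$$\det d\Psi=\det\Big(\mathrm{Id}+t\big(s_i\mu_l\,a_i^TH_0^{-1}a_l\big)_{i,l}\Big)=\det\Big(\mathrm{Id}+tH_0^{-1}\sum_i|\mu_i|a_ia_i^T\Big)=\frac{\det H_t}{\det H_0}.$$
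Let $Z_p=\{F:(F,p)\in Z\}$, and let $I'_t$ be the set of points within $t$ of $I'$. By (4) and the area formula, the expected number of extremal matrices is at most
$$A^{-j}\int_{(I'_t)^j}\mathbb E\,|Z_p|\;dp.$$
The perimeter of $I'$ is at most $\pi D$, and $A\le\pi D^2/4$. By Steiner's formula, the area of $I'_t$ is thus at most $A+\pi Dt+\pi t^2\le wA$.

*Step 4: the size of $Z_p$.* The equations $p_i^TFm_i=0$ define a linear space $L$. For $X_m$ and $X_*$, we are maximizing a linear function on the unit sphere of a subspace, so $|Z_p|\le1$.

For $X_0$, let $F\in Z_p$. The independence of the gradients means that $\dim L=9-j$ and that the restriction of $\det$ to $L$ has a nonzero gradient at $F$. Then $h(F)F$ is a smooth point of the cubic cone $L\cap\{\det=0\}$, and it is critical for the squared distance to the projection of $G$ on $L$. The map $F\mapsto h(F)F$ is injective on $Z_p$. Hence $|Z_p|\le3(2^{8-j}-1)$ for almost every $G$. ∎

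### 3.3 Meaningful sets

#### 3.3.1 The case of matched points

**Theorem 1** *Let $8\le k\le n$.*

*(i) If $0<\alpha\le(k-7)/n$, then*
$$Q(n,k,\alpha)\le3\binom nk\binom k7\alpha^{k-7}(1-\alpha)^{n-k}(1+\alpha)^{30}.\tag{5}$$

*(ii) For fixed $n,k,I,I'$, when $\alpha\to0$,*
$$Q(n,k,\alpha)\sim c_k\binom nk\binom k7\alpha^{k-7},\qquad c_k=\mathbb E\sum_F\rho(F)^{k-7}\in(0,3].$$
*The sum runs over the matrices of rank 2, up to scale, whose epipolar lines interpolate 7 random pairs. The number $\rho(F)$ is the mean length of the chord $Fm\cap I'$ for $m$ uniform in $I$, divided by $D$.*

The restriction on $\alpha$ excludes no set that is meaningful in [12]. Indeed, $\binom nk\binom k7\ge\binom n{k-7}\ge(\frac n{k-7})^{k-7}$, so $\varepsilon_2\le1$ implies $\alpha<(k-7)/n$.

To obtain a criterion, let $\alpha_k$ be the accuracy of a set of $k$ matches under a matrix estimated from the data by any method. Call this set $\varepsilon$-meaningful if $\alpha_k\le(k-7)/n$ and $\varepsilon_*(\alpha_k,n,k)\le\varepsilon$, where
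$$\varepsilon_*(\alpha,n,k)=\varepsilon_2(\alpha,n,k)\,(1-\alpha)^{n-k}(1+\alpha)^{30}.$$
This function increases with $\alpha$ in the allowed range. By (5), a meaningful set of a given size exists with probability at most $\varepsilon/(n-7)$. If one set is retained for each size, the expected number of false alarms is therefore at most $\varepsilon$.

We have $\varepsilon_*<\varepsilon_2$ when $n-k\ge30$. For $n=500$, $k=70$ and $\alpha=0.012$, close to an experiment of [12], the ratio is below $1/100$. Compared with the binomial bound of Section 2.3, which only covers 7-point matrices, (5) is $(1+\alpha)^{30}$ times the first term of the tail.

We now prove (i). The proof of (ii) is in the Appendix.

**Proof of Theorem 1 (i):** Almost surely, no three of the $m_i$ are collinear. Suppose that the set of singular unit matrices with at least $k$ inliers is not empty. It is compact, symmetric and independent of $G$, so $h$ attains its maximum on it at some $F$, and almost surely $h(F)>0$. There are three cases.

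- (a) $F$ has rank 2 and no $Fm_i$ vanishes. We set $(X,N,K)=(X_0,n,k)$.
- (b) $F$ has rank 2 and $Fm_i=0$ for some $i$, necessarily unique. We discard pair $i$, which is an inlier of every matrix of $X_{m_i}$, and set $(X,N,K)=(X_{m_i},n-1,k-1)$.
- (c) $F=lu^T$ has rank 1. At most two $m_i$ satisfy $u^Tm_i=0$, so $l\,(0\ 0\ 1)$ has at least $k-2$ inliers. We set $(X,N,K)=(X_*,n,k-2)$, and replace $F$ by a maximizer of $h$ among the matrices of $X_*$ with at least $K$ inliers. Again $h(F)>0$ almost surely.

In each case, $F$ maximizes $h$ among the matrices of $X$ having at least $K$ inliers among $N$ given pairs, and $Fm_i\ne0$ for these pairs. In particular, $[Fm_i]\neq0$ for each inlier. We bound the probability that such a matrix exists.

Let $T$ be the set of inliers at distance exactly $t$, and $j=|T|$. The other inliers remain inliers near $F$, so $F$ is extremal for $T$.

If $j\ge1$, then almost surely $F$ has exactly $K$ inliers. Otherwise one index $i\in T$ could be dropped, and $F$ would be extremal for $T\setminus\{i\}$. The matrices extremal for this set are finite in number and independent of $m'_i$, so almost surely none satisfies $|d_i|=t$.

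Given $G$ and the pairs of $T$ (and $m_i$ in case (b)), the remaining pairs are inliers of a given extremal matrix independently, with a common probability $x\le\alpha$. The function $x^{K-j}(1-x)^{N-K}$ increases up to $(K-j)/(N-j)$, which is at least $(k-7)/n\ge\alpha$. We may therefore replace $x$ by $\alpha$.

If $j=0$, we use the whole binomial tail. As $\alpha\le K/N$, the ratio of consecutive terms is at most $K/(K+1)$, so $B(N,K,\alpha)$ is at most $K+1$ times its first term.

Since $\binom Nj\binom{N-j}{K-j}=\binom NK\binom Kj$, Lemma 1 bounds the probability by
$$\binom NK\alpha^K(1-\alpha)^{N-K}\Big((K+1)\delta_0+\sum_{j\ge1}\delta_j\binom Kj\Big(\frac w\alpha\Big)^j\Big).$$
We add case (a), the $n$ instances of case (b), and case (c). Using $n\binom{n-1}{k-1}=k\binom nk$ and $\binom n{k-2}\le\binom k2\binom nk$, we get
$$Q\le w^7\binom nk(1-\alpha)^{n-k}\alpha^{k-7}\sum_{i=0}^7b_i\alpha^i,\tag{6}$$
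where
$$b_0=3\tbinom k7,\quad b_1=(9+6)\tbinom k6,\quad b_2=(21+5)\tbinom k5,\quad b_3=(45+4+6)\tbinom k4,$$
$$b_4=(93+3+3)\tbinom k3,\quad b_5=(189+2+k-1)\tbinom k2,\quad b_6=(381+k)k,\quad b_7=765(k+1).$$
For $i=1,\dots,7$, the ratios $b_i/b_0$ decrease with $k$. At $k=8$ they are at most $17.5$, $61$, $161$, $231$, $231$, $130$ and $287$. Thus $b_i\le\binom{18}ib_0$, and the sum in (6) is at most $b_0(1+\alpha)^{18}$.

Finally, $1+\pi\alpha/4\le(1+\alpha)^{6/7}$ holds at $\alpha=0$ and $\alpha=1$, hence on $[0,1]$ by concavity. So $w^7\le(1+\alpha)^{12}$, and (5) follows. ∎

#### 3.3.2 The case of the symmetric distance

A pair is a *symmetric inlier* of $F$ if $|m'^TFm|\le t\min([Fm],[F^Tm'])$. Let $\tilde Q$ be the corresponding version of $Q$. The thresholds of [12] draw no benefit from this second constraint.

**Theorem 2** *Let $I=I'$ be an $a\times b$ rectangle with $a\ge b$, and let $\sigma=a/D$. For $0<\alpha\le1$, set*
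$$\gamma=\sigma\alpha+\alpha^2\big(3+\ln(1/\alpha)\big).$$
*A random pair is a symmetric inlier of any given singular matrix $F\neq0$ with probability at most $\gamma$. For $8\le k\le n$,*
$$B\big(n,k,\sigma\alpha-\sigma^2\alpha^2/4\big)\le\tilde Q(n,k,\alpha)\le C\binom n7B(n-7,k-7,\gamma),\tag{7}$$
*with $C=2\cdot10^{10}$. If only 7-point matrices are allowed, the upper bound holds with $C=3$.*

In particular, symmetric ORSA may use $\varepsilon_2(\gamma,n,k)$ in place of $\varepsilon_2(\alpha,n,k)$, with no other change. We have $\sigma=1/\sqrt2$ for square images and $\sigma=0.8$ for the 4:3 format. In the latter case $\gamma<\alpha$ for $\alpha\le0.03$, and for $k=70$, $\alpha=0.012$ the number of false alarms is divided by more than 1000. The lower bound in (7), with $k=n\to\infty$, shows that $\sigma$ cannot be decreased.

The reason for the gain is that a single image allows nearly all epipolar lines to gather along a diagonal, whereas the symmetric constraint penalizes such a concentration. The proof is in the Appendix.

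#### 3.3.3 The case of unknown correspondences

Let $U(n,k,\alpha)$ be the probability that some $k$ disjoint pairs $(m_i,m'_j)$ are inliers of a common singular matrix $F\neq0$.

**Theorem 3** *Let $n\ge14$, $8\le k\le n$ and $C=2\cdot10^{10}$.*

*(i) If $\alpha\ge1/n$, then*
$$U(n,k,\alpha)\le Cn^{15}\exp\Big(\frac{2(n-k)}{n\alpha}-\frac1{1500\,n\alpha^2}\Big).$$

*(ii) If $n\to\infty$ with $k\ge n/2$ and $\alpha\le10^{-6}/(n-k+\sqrt{n\ln n})$, then $U\to0$.*

*(iii) If $I=I'$ is a fixed rectangle and $n\to\infty$ with $\alpha\,(n-k+\sqrt n)\to\infty$, then $U\to1$.*

For comparison, $\varepsilon_3\ge k!\,\alpha^k$ when $\alpha\le1$, so $\varepsilon_3\le1$ forces $\alpha\le e/k$. This is the right order when a fixed proportion (at most one half) of the points are outliers. For $k=n$ it is too strict by a factor of order at least $\sqrt{n/\ln n}$.

The proof, given in the Appendix, does not count permutations. It shows that a large matching requires an unlikely balance between the numbers of points and of epipolar lines in many sectors. Gong, Wu and Xu [7] use a similar small-ball estimate on bin counts for shuffled linear regression. The greedy matching behind (iii) is that of Sentenac et al. [14], who found the limiting size of a maximum matching on a segment.

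### 3.4 Some remarks

With fewer than 30 outliers, $\varepsilon_*$ may exceed $\varepsilon_2$, by a factor of at most $(1+\alpha)^{30}$ (about 1.35 for $\alpha=0.01$). The benefit of Theorem 1 is then its validity for all matrices.

The constant $C$ is large, and the constants of Theorem 3 make that result an asymptotic one. A gap of at most $\sqrt{\ln n}$ in order remains between (ii) and (iii) when $n-k$ is below $\sqrt{n\ln n}$.

Our lower bounds show when rigid sets do occur by chance. They do not limit tests based on other statistics. In shuffled regression, for instance, other tests succeed at much higher noise levels [7].

## 4 Conclusion

Under the uniform model, a contrario rigidity detection does not need to be restricted to 7-point matrices. The criterion $\varepsilon_*$ can be evaluated on the output of any estimator, and it is as simple to compute as the original one. The symmetric distance and the case of unknown correspondences both allow less demanding thresholds than those of [12]. We have made no experiments, and the practical effect of these thresholds remains to be measured. It would also be useful to extend Lemma 1 to the symmetric distance, in order to reduce the constant in (7).

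## Appendix

**Proof of Theorem 1 (ii)** — For $F$ of rank 2, let $\mathcal H_F=\{(m,p):[Fm]\ne0,\ p^TFm=0\}$. This 3-dimensional manifold has a rational parametrization, so a polynomial vanishes either on all of it or on a null subset. If $p^TF'm$ vanishes on all of it, then $F'm$ is proportional to $Fm$ for generic $m$. Since $F$ has rank 2, this forces $F'\in\mathbb RF$. We call this property $(*)$.

*The constant.* As in Step 1 of Lemma 1, for almost all $G$ and almost all 7 pairs $(m_i,p_i)$, the matrices in the definition of $c_k$ are, up to scale, the elements of $Z_p$. Hence $c_k\le3$.

To see that $c_k>0$, choose $F$ such that $\mathcal H_F$ meets the interior of $I\times I'$. Then $\rho>0$ near $F$. By $(*)$, the matrices $pm^T$ from this intersection span $F^\perp$, so seven of them form with the gradient of $\det$ at $F$ a basis of $F^\perp$. By the implicit function theorem, all nearby 7-tuples of pairs are interpolated by a matrix near $F$.

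*An integral formula.* Let $Y$ be the number of couples $(T,F)$ such that $|T|=7$ and $F\in X_0$ is extremal for $T$ with exactly $k$ inliers. The proof of (6) gives $0\le Q-P(Y\ge1)=O(\alpha^{k-6})$. Moreover $P(Y\ge1)=\mathbb E\sum_{(T,F)}1/Y$.

By symmetry, we may take $T=\{1,\dots,7\}$ and the inliers $1,\dots,k$, and multiply by $\binom nk\binom k7$. For $i\le k$, write $m'_i=p_i+ty_i\nu_i(F)$ with $p_i\in Fm_i$. Here $y_i=s_i$ for $i\le7$, and $y_i\in(-1,1)$ for $8\le i\le k$. When $j=7$, the map $\Psi$ has Jacobian 1. Every $(F,p)\in Z$ then yields an extremal matrix, because $d_1,\dots,d_7$ are local coordinates in which the partial derivatives of $h$ have the signs $s_i$. Therefore
$$P(Y\ge1)=\binom nk\binom k7\frac{t^{k-7}}{A^k}\;\mathbb E\int_Zdp_1\cdots dp_7\int\frac{\chi_t}Y\prod_{i=8}^kdp_i\,dy_i.\tag{8}$$
The expectation is over $G$, the $m_i$, and the $m'_i$ with $i>k$. The indicator $\chi_t$ expresses that $m'_1,\dots,m'_k\in I'$ and that no later pair is an inlier of $F$.

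When $t\to0$, $\chi_t$ tends almost everywhere to the indicator of $p_1,\dots,p_k\in I'$. For $t\le1$, the integrands are bounded by 1 and supported in a fixed set of finite measure. Each $i\ge8$ contributes a factor $2D\rho(F)$ in the limit. By dominated convergence, it remains to prove that, at almost every point of the integration domain, $Y=1$ for small $t$.

*Uniqueness of the limit matrix.* Set $p_i=m'_i$ for $i>k$. We claim that, almost everywhere, $\pm F$ are the only singular unit matrices satisfying 8 of the equations $p_i^TF'm_i=0$. By Fubini's theorem we may fix $F$. The pairs $(m_i,p_i)$ then range over $\mathcal H_F$ for $i\le k$, and over $\mathbb R^4$ for $i>k$.

For seven pairs, having infinitely many complex singular solutions up to scale is an algebraic condition. It fails for the first seven pairs, by Step 4 of Lemma 1. It therefore fails almost everywhere on any product of seven factors $\mathcal H_F$ or $\mathbb R^4$, since such a product contains $\mathcal H_F^7$. So any seven pairs have finitely many solutions. By $(*)$, almost every eighth pair excludes all those not proportional to $F$. This proves the claim. Also, almost everywhere, $p_i^TFm_i\ne0$ for $i>k$.

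*Local uniqueness.* Suppose that $Y$ counts another couple $(T',F_t)$ along a sequence $t\to0$. We may assume that $T'$ and the signs $s'_i$ of its residuals are constant. By the claim and the condition $h(F_t)>0$, we have $F_t\to F$, and the inliers of $F_t$ are eventually $1,\dots,k$.

Use the coordinates $z_i=d_i(\cdot,p_i)$, $i\le7$, near $F$. By (2), $|z_i(F_t)|\le2t$, so along a subsequence $z(F_t)/t\to\xi$. Then $d_i(F_t,m'_i)/t\to y_i+\nabla d_i\cdot\xi$ for all $i\le k$, and $\xi$ belongs to the polytope
$$\mathcal P=\{\eta:|y_i+\nabla d_i\cdot\eta|\le1,\ i\le k\}.$$
The Fritz John conditions at $F_t$ pass to the limit and give $\lambda_0\nabla h=\sum_{i\in T'}\lambda_is'_i\nabla d_i$, with nonnegative coefficients of sum 1. For $\eta\in\mathcal P$, it follows that
$$\lambda_0\nabla h\cdot(\eta-\xi)=\sum_{i\in T'}\lambda_i\big(s'_i(y_i+\nabla d_i\cdot\eta)-1\big)\le0.$$
All the inequalities defining $\mathcal P$ are strict at a small negative multiple of $(s_1,\dots,s_7)$, so $\lambda_0>0$. Thus $\xi$ maximizes $\nabla h\cdot\eta=\sum_{i\le7}\mu_i\eta_i$ on $\mathcal P$. But $0\in\mathcal P$ and $s_i\eta_i\le0$ on $\mathcal P$, so $\xi=0$.

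Since $|y_i|<1$ for $i\ge8$, we get $T'=T$ and $s'_i=s_i$. For small $t$, the map $F'\mapsto(d_i(F',m'_i))_{i\le7}$ is $C^1$-close to $z$, hence injective on a fixed neighborhood of $F$. So $F_t=F$, a contradiction. ∎

Theorems 2 and 3 use a cruder reduction to 7 pairs, obtained by a standard argument of real algebraic geometry (see [1]).

**Lemma 2** *For either notion of inlier, one can attach measurably to each set $T$ of 7 pairs a set $\Phi(T)$ of at most $C=2\cdot10^{10}$ singular unit matrices, with the following property. Almost surely, if $k\ge7$ independent random pairs are inliers of a common nonzero singular matrix, then they are inliers of a matrix of $\Phi(T)$, for some 7 of them forming $T$.*

**Proof** — Each pair imposes at most two quadratic inequalities on $F$. Take any subset of the inequalities of $T$, turn them into equations, and add $\det F=0$ and $\|F\|^2=1$. By Milnor's bound $d(2d-1)^{N-1}$ for equations of degree at most $d$ in $\mathbb R^N$ [10], the resulting compact set has at most $3\cdot5^8$ connected components. Put in $\Phi(T)$ the lexicographically smallest point of each component. This choice is semi-algebraic, and $2^{14}\cdot3\cdot5^8\le C$.

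Among the matrices that fit all $k$ pairs, take one whose set of equalities is maximal. Consider its connected component in the set defined by these equalities, $\det F=0$ and $\|F\|^2=1$. The matrices that fit form a closed subset of this component, which is also open by maximality. So the whole component fits.

It remains to see that the equalities involve at most 7 pairs. For each $F\ne0$, the pairs that give an equality form a proper algebraic subset of $\mathbb R^4$. The 8-tuples of pairs that all give an equality for some $F$ thus form a semi-algebraic set of dimension at most $7+24<32$, which is a null set. ∎

For a pencil of lines $(l_\theta)$, let $v(m)=|\partial_\theta l_\theta\cdot m|/[l_\theta]$ be the normal speed of $l_\theta$ at a point $m\in l_\theta$. The area element is $v\,ds\,d\theta$, where $s$ is arc length. For a rectangle $R$, set
$$J(R)=\int d\theta\iint_{(l_\theta\cap R)^2}\min\big(v(m),v(\tilde m)\big)\,ds\,d\tilde s.$$
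This number does not depend on the parametrization of the pencil.

**Lemma 3** *For every pencil and every $a\times b$ rectangle $R$ with $a\ge b$, we have $J(R)\le a^2b$.*

**Proof** — Stretching the unit square onto $R$ multiplies the area element by $ab$ and lengths by at most $a$. It preserves the ratio of two speeds on the same line. So we may take $R=[0,1]^2$. Let $L$ be the length of the chord $l_\theta\cap R$.

Suppose that the center of the pencil lies in $R$, and let $\theta$ be the polar angle. The center cuts each chord into two parts, whose lengths differ by some $\Delta\le L$. The inner integral equals $(L^3+\Delta^3)/6$, while the area swept is $(L^2+\Delta^2)\,d\theta/4$. Hence $J\le\frac23\max L\le\frac23\sqrt2<1$.

Otherwise, $v$ is affine on each chord. It increases from $v_1$ at the end nearer to the center to $v_2$ at the other end, and the inner integral is $L^2(2v_1+v_2)/3$. If the center is at infinity, then $v_1=v_2$ and either end may be called the near one. There are two kinds of chords.

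- A chord from $(0,y_1)$ to $(1,y_2)$, the first end being the near one, contributes $L(2\,dy_1+dy_2)/3$.
- A chord that cuts off a corner, with near leg $x$ and far leg $y$, contributes $L(2y\,dx+x\,dy)/3=(L/x)\,d(x^2y)/3$. The ratio $y/x$, hence $L/x$, does not decrease as the chord moves away from the corner. A whole corner triangle with legs $x,y$ and hypotenuse $L$ therefore contributes at most $Lxy/3$.

By symmetry, we may assume that the center is $(-u,y_0)$ with $u>0$ and $-u\le y_0\le1/2$, or that it is at infinity with a slope in $[0,1]$. The line through $(1,1)$ has a slope $\tau\in[0,1]$. The lowest chord joining the two vertical sides has a slope $\pm\tau_0$ with $0\le\tau_0\le\tau$. It goes from $(0,\tau_0)$ to $(1,0)$ if $y_0>0$, and from $(0,0)$ to $(1,\tau_0)$ otherwise.

The square thus splits into two corner triangles, with legs $1,\tau$ and $1,\tau_0$, and a band. In the band, $y_1$ varies by at most $1-\tau$, and the total variation of $(2y_1+y_2)/3$ is at most $1-(2\tau+\tau_0)/3$ in both cases. All chords have $L\le\sqrt{1+\tau^2}$. Hence
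$$J\le\sqrt{1+\tau^2}\Big(\frac{\tau+\tau_0}3+1-\frac{2\tau+\tau_0}3\Big)=\sqrt{1+\tau^2}\,\Big(1-\frac\tau3\Big).$$
The square of this bound is at most $(1+\tau^2)(1-\tau/2)=1-\tau(1-\tau)^2/2\le1$. ∎

**Proof of Theorem 2** — If $F$ has rank 1, a symmetric inlier almost surely has each of its two points within $t$ of a fixed line. The probability is then at most $\alpha^2\le\gamma$.

Let $F$ have rank 2, and let $(m,m')$ be a symmetric inlier. Almost surely $[Fm]$ and $[F^Tm']$ are nonzero. Let $p$ be the projection of $m'$ on $Fm$. It lies in the rectangle $I^+$ with sides $a+2t$ and $b+2t$ that has the same center as $I$. We distinguish two events.

*First event: $|m'^TFm|>t[F^Tp]$.* The function $q\mapsto[F^Tq]$ is the norm of an affine map of the plane. Let $M$ be the operator norm of its linear part, which is positive if this event can occur. The function is $M$-Lipschitz. Projecting on the top singular direction shows that it is at least $M\operatorname{dist}(q,\ell)$, for a line $\ell$ depending only on $F$. Hence
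$$[F^Tp]\ge(1-x)[F^Tm'],\qquad x=\min\big(1,t/\operatorname{dist}(m',\ell)\big).$$
The distance from $m$ to the line $F^Tm'$ then lies between $t(1-x)$ and $t$. Given $m'$, this has probability at most $\alpha x$. Since $P(x>z)\le\min(1,\alpha/z)$ for $0<z<1$, the first event has probability at most $\alpha^2(1+\ln(1/\alpha))$.

*Second event: $|m'^TFm|\le t[F^Tp]$.* Integrating along the normal to $Fm$ bounds its probability by
$$\frac{2t}{A^2}\int_Idm\int_{Fm\cap I^+}\min\Big(1,\frac{[F^Tp]}{[Fm]}\Big)\,dp.\tag{9}$$
Write $F=u'_1u_2^T-u'_2u_1^T$, and parametrize the two epipolar pencils by $l_\theta=u_2\cos\theta-u_1\sin\theta$ and $l'_\theta=u'_2\cos\theta-u'_1\sin\theta$, with $0\le\theta<\pi$. Let $v$ and $v'$ be their normal speeds.

For $m\in l_\theta$ we have $(u_1\cdot m,u_2\cdot m)=r(\cos\theta,\sin\theta)$ for some real $r$. Then $Fm=-rl'_\theta$ and $v(m)=|r|/[l_\theta]$. Likewise, for $p\in l'_\theta$ we have $F^Tp=r'l_\theta$ and $v'(p)=|r'|/[l'_\theta]$. The ratio in (9) is therefore $v'(p)/v(m)$, and the double integral equals
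$$\int d\theta\int_{l_\theta\cap I}\int_{l'_\theta\cap I^+}\min(v,v')\,ds'\,ds=\int d\theta\int_0^\infty\big|\{v>z\}\big|\,\big|\{v'>z\}\big|\,dz,$$
where $|\cdot|$ denotes length on the two chords. By the Cauchy–Schwarz inequality, this is at most $\sqrt{J(I)J(I^+)}$, each factor being taken for its own pencil. By Lemma 3, (9) is at most
$$\frac{2t}b\Big(1+\frac{2t}a\Big)\Big(1+\frac{2t}b\Big)^{1/2}\le\sigma\alpha(1+\alpha)^{3/2}\le\sigma\alpha+2\alpha^2.$$
Adding the two events gives $\gamma$.

The matrices of $\Phi(T)$, like the 7-point matrices of $T$, are independent of the $n-7$ pairs outside $T$. A union bound over $T$, together with Lemma 2, gives the upper bounds. For the lower bound, take the matrix whose constraint is the equality of the two ordinates. A pair is a symmetric inlier of it with probability $2t/b-t^2/b^2=\sigma\alpha-\sigma^2\alpha^2/4$. ∎

**Proof of Theorem 3** — (i) Apply Lemma 2 to each possible matching of size $k$. There are at most $n^{14}/7!$ sets $T$ of 7 disjoint pairs. Condition on one of them, on $F\in\Phi(T)$, and on all the $m_i$. There remain $N=n-7$ independent uniform points in $I'$, and $N$ lines $Fm_i$ (almost surely $Fm_i\ne0$). These lines belong to a pencil, possibly with repetitions. We bound the probability that all but $n-k$ of the points can be matched to these lines within distance $t$.

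Let $\lambda=1/(n\alpha)\le1$ and $S=\lfloor N/\lceil700/\lambda^2\rceil\rfloor$. Then $S\ge1/(1500n\alpha^2)-1$, and (i) is trivial if $S=0$. Order the lines cyclically in the pencil, and cut them into $S$ consecutive blocks of sizes $L_s\ge700/\lambda^2$. Mark the first line of each block.

Give type 0 to a point within $t$ of a marked line. This has probability at most $S\alpha$. The lines of the pencil passing within $t$ of a point form an arc, so any other point can be matched in one block $s$ at most. Give it type $s$, or type 1 if it cannot be matched at all. The numbers $N_0,\dots,N_S$ of points of each type are multinomial.

Every matching misses at least $\sum_{s\ge1}(N_s-L_s)^+$ points, and $\sum_{s\ge1}(N_s-L_s)=-N_0$. The required matching therefore implies
$$\sum_{s\ge1}|N_s-L_s|\le2(n-k)+N_0.\tag{10}$$
A multinomial vector is a vector of independent Poisson variables, with the same means, conditioned on having sum $N$. The conditioning event has probability at least $1/(e\sqrt N)$. By Markov's inequality, (10) has probability at most
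$$e\sqrt N\,e^{2\lambda(n-k)}\;\mathbb Ee^{\lambda N_0}\prod_{s\ge1}\mathbb Ee^{-\lambda|N_s-L_s|},$$
where the variables are now Poisson. The mean of $N_0$ is at most $S/\lambda$, so $\mathbb Ee^{\lambda N_0}\le e^{(e-1)S}$. A Poisson variable of any mean takes a value $x\ge1$ with probability at most $(2\pi x)^{-1/2}$. Separating the values below $L_s/2$, we get
$$\mathbb Ee^{-\lambda|N_s-L_s|}\le\frac{1+2/\lambda}{\sqrt{\pi L_s}}+e^{-\lambda L_s/2}\le\frac3{\sqrt{700\pi}}+e^{-350}<e^{-e}.$$
Thus (10) has probability at most $e\sqrt N\exp(2\lambda(n-k)-S)$. Summing over $T$ and $F$ proves (i).

(ii) Let $R=n-k+\sqrt{n\ln n}$. If $R\le n/6000$, apply (i) at $\alpha_1=1/(6000R)$, which is at least $\alpha$ and at least $1/n$. The exponent is at most $-1/(3000n\alpha_1^2)\le-12000\ln n$, so $U\to0$. If $R>n/6000$, then $\alpha<1/(17n)$. Theorem 1 and $\binom nk^2\le4^n\le16^k$ give
$$U\le\binom nk^2k!\;Q(k,k,\alpha)=O\big(n^{14}(16/17)^k\big)\to0.$$

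(iii) Use the matrix whose constraint is the equality of the ordinates. We have to match two uniform samples of $[0,1]$ within distance $\delta=t/b=\sigma\alpha/2$. If $\delta\sqrt n\to\infty$, matching the two samples in increasing order succeeds with probability tending to 1. Indeed, the order statistics are uniformly within $O_P(n^{-1/2})$ of the values $i/n$. Passing to subsequences, we may therefore assume that $\delta\sqrt n$ is bounded. Then $(n-k)/(1/\delta+\sqrt n)\to\infty$.

Following [14], scan two independent Poisson processes of rate $n$ on $[0,\infty)$. Match the two current points if their difference $W$ satisfies $|W|\le\delta$, and discard the smaller one otherwise. Initially $\mathbb EW^2=2/n^2$. The conditional mean increment of $W^2$ is $2/n^2$ after a match, and $2/n^2-2|W|/n\le2/n^2-2\delta/n$ after a discard. Since $W^2\ge0$, the expected number of discards in $n$ steps is at most $(n+1)/(n\delta)$.

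We have thus matched $n-O_P(1/\delta)$ pairs among the first $n$ points of each process. Each process has $n+O_P(\sqrt n)$ points in $[0,1]$, so changing $O_P(\sqrt n)$ points turns these two sets into independent uniform samples of size $n$. The number of unmatched points is then $O_P(1/\delta+\sqrt n)$, which is at most $n-k$ with probability tending to 1. ∎
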